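\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{re}[theorem]{Remark}
\newtheorem{no}[theorem]{Notation}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\id}{{\rm id}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{Gelfand and Kolmogorov numbers of weighted\\ Sobolev embeddings: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}\, Zhang and Fang found the order of the Gelfand and Kolmogorov numbers of embeddings of Besov and Triebel--Lizorkin spaces with polynomial weights in the non-limiting case. We give a short proof of their full result, in which one summation serves both quantities and all ranges of the parameters. We use no operator ideals and quote no estimate of widths, not even in finite dimensions.

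\section{Introduction}

Let $w_\alpha(x)=(1+|x|^2)^{\alpha/2}$ with $\alpha>0$. The degree of compactness of the embedding
\[
B_{p_1,q_1}^{s_1}(\mathbb{R}^d,w_\alpha)\hookrightarrow B_{p_2,q_2}^{s_2}(\mathbb{R}^d)
\]
is governed by the smaller of $\alpha$ and $\delta=s_1-s_2-d(\frac1{p_1}-\frac1{p_2})$. In the non-limiting case $\delta\ne\alpha$, its approximation numbers were determined by Skrzypczak \cite{Sk05}, with a correction for small smoothness by Skrzypczak and Vyb\'iral \cite{SV09}. Its Gelfand and Kolmogorov numbers were determined by Zhang and Fang \cite{ZF}. That result was extended to quasi-Banach spaces in \cite{ZFH} and to more general weights in \cite{ZFb}. For unweighted spaces see Linde \cite{Li85} and Vyb\'iral \cite{Vy08}, and for weights with a singularity see Vasil'eva \cite{Va12}.

The proofs in \cite{ZF,ZFH,ZFb} split the embedding into finite-dimensional blocks and quote the widths of the blocks from Gluskin \cite{Gl83} and Pietsch \cite{Pie78}. They then add up the blocks by two different methods. For large smoothness they use quasi-norms of operator ideals. For small smoothness they follow \cite{SV09}: the sum is cut into three parts, and three auxiliary exponents are chosen according to the sign of $\delta-\alpha$. Each range of $(p_1,p_2)$ is treated on its own, several of them by reference to \cite{Sk05}.

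Our starting point is that the blocks behave alike in all these cases. For a given $n$, the bound for a block of dimension $N$ peaks at $N=n^\lambda$, for a suitable $\lambda$, and decays like a power on both sides. This is inequality \eqref{peak} below. The single choice of dimensions \eqref{choice} turns it into the upper estimate, and one block at the peak gives the lower estimate. The separate cases of the theorem only determine the exponents in \eqref{peak}. Moreover, we need just three finite-dimensional inequalities, and each has a short direct proof. From the theory of function spaces we quote the wavelet isomorphism and the elementary embeddings between $B$- and $F$-spaces.

\begin{re}
The contribution of this paper is the reduction to \eqref{peak} and the resulting uniform proof. The tools are known. The blocks are those of \cite{KLSS,Sk05,ZF}. Distributing dimensions among blocks is Maiorov's method \cite{Mai75}, and geometrically decreasing distributions are common in the subject, see for instance \cite{SV09,Va13}. The sources of the finite-dimensional arguments are given in Subsection \ref{seq}.
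\end{re}

\begin{no}
Spaces are complex unless stated otherwise. We write $A\lesssim B$ if $A\le CB$ with $C$ depending only on the fixed parameters, and $A\sim B$ if $A\lesssim B\lesssim A$. Further, $1/p+1/p'=1$, $x_+=\max(x,0)$, and $\lceil x\rceil$ is the least integer not below $x$. The norm of $\ell_p^N$ is $\|\cdot\|_p$.
\end{no}

\begin{definition}
For a bounded operator $T:X\to Y$ between Banach spaces, the $n$th \emph{Gelfand} and \emph{Kolmogorov numbers} are
\[
c_n(T)=\inf_{{\rm codim}\,E<n}\ \sup_{x\in E,\,\|x\|\le1}\|Tx\|,
\qquad
d_n(T)=\inf_{\dim V<n}\ \sup_{\|x\|\le1}{\rm dist}(Tx,V),
\]
where $E\subset X$ and $V\subset Y$ are closed subspaces. We write $c_n(T,X,Y)$ and $d_n(T,X,Y)$ to indicate the spaces.
\end{definition}

Let $\sigma_n$ stand for $c_n$ or $d_n$. We use the following elementary properties, cf.\ \cite{Pie78,Pin85}.
\begin{enumerate}
\item[]{\bf(PS1)}\ $\|T\|=\sigma_1(T)\ge\sigma_2(T)\ge\cdots\ge0$.
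\item[]{\bf(PS2)}\ $\sigma_{m+n-1}(S+T)\le\sigma_m(S)+\sigma_n(T)$.
\item[]{\bf(PS3)}\ $\sigma_n(RTS)\le\|R\|\,\sigma_n(T)\,\|S\|$.
\item[]{\bf(PS4)}\ $\sigma_n(T)=0$ if ${\rm rank}\,T<n$.
\end{enumerate}

Section 2 states the results, Theorems \ref{gn} and \ref{kn}. Section 3 passes to sequence spaces, proves the finite-dimensional inequalities and carries out the summation. Section 4 reads off the exponents.

\section{Main results}

For the unweighted spaces $B^s_{p,q}(\mathbb{R}^d)$ and $F^s_{p,q}(\mathbb{R}^d)$ we refer to \cite{Tr83}. The letter $A$ stands for $B$ or $F$, with $p<\infty$ in the second case.

\begin{definition}
For $s\in\mathbb{R}$, $1\le p,q\le\infty$ and $\alpha\ge0$, the space $A^s_{p,q}(\mathbb{R}^d,w_\alpha)$ consists of the tempered distributions $f$ with finite norm $\|fw_\alpha\,|\,A^s_{p,q}(\mathbb{R}^d)\|$.
\end{definition}

In both theorems, $1\le p_1,p_2,q_1,q_2\le\infty$, $-\infty<s_2<s_1<\infty$, and
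\begin{equation}\label{hyp}
\alpha>0,\qquad \delta=s_1-s_2-d\Big(\frac1{p_1}-\frac1{p_2}\Big)>0,\qquad \delta\ne\alpha.
\end{equation}
We put $\mu=\min(\alpha,\delta)$ and $\frac1{\tilde p}=\frac\mu d+\frac1{p_1}$, and consider the embedding
\begin{equation}\label{aa}
A_{p_1,q_1}^{s_1}(\mathbb{R}^d,w_\alpha)\hookrightarrow A_{p_2,q_2}^{s_2}(\mathbb{R}^d),
\end{equation}
where the two spaces need not be of the same type.

\begin{theorem}[Zhang and Fang]\label{gn}
The Gelfand numbers of \eqref{aa} satisfy $c_n\sim n^{-\varkappa}$, where
\begin{enumerate}
\item[{\rm(i)}] $\varkappa=\frac\mu d$ if $2\le p_1\le p_2\le\infty$ or $1\le p_1=p_2<2$;
\item[{\rm(ii)}] $\varkappa=\frac\mu d+\frac1{p_1}-\frac1{p_2}$ if $\tilde p<p_2<p_1\le\infty$;
\item[{\rm(iii)}] $\varkappa=\frac\mu d+\frac1{p_1}-\frac12$ if $1<p_1<2<p_2\le\infty$ and $\mu>\frac d{p_1'}$;
\item[{\rm(iv)}] $\varkappa=\frac\mu d\cdot\frac{p_1'}2$ if $1<p_1<2<p_2\le\infty$ and $\mu<\frac d{p_1'}$;
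\item[{\rm(v)}] $\varkappa=\frac\mu d+\frac1{p_1}-\frac1{p_2}$ if $1<p_1<p_2\le2$ and $\mu>\frac d{p_1'}\theta_1$;
\item[{\rm(vi)}] $\varkappa=\frac\mu d\cdot\frac{p_1'}2$ if $1<p_1<p_2\le2$ and $\mu<\frac d{p_1'}\theta_1$.
\end{enumerate}
In the last two cases $\theta_1=\frac{1/p_1-1/p_2}{1/p_1-1/2}$.
\end{theorem}

\begin{theorem}[Zhang and Fang]\label{kn}
The Kolmogorov numbers of \eqref{aa} satisfy $d_n\sim n^{-\varkappa}$, where
\begin{enumerate}
\item[{\rm(i)}] $\varkappa=\frac\mu d$ if $1\le p_1\le p_2\le2$ or $2<p_1=p_2\le\infty$;
\item[{\rm(ii)}] $\varkappa=\frac\mu d+\frac1{p_1}-\frac1{p_2}$ if $\tilde p<p_2<p_1\le\infty$;
\item[{\rm(iii)}] $\varkappa=\frac\mu d+\frac12-\frac1{p_2}$ if $1\le p_1<2<p_2<\infty$ and $\mu>\frac d{p_2}$;
\item[{\rm(iv)}] $\varkappa=\frac\mu d\cdot\frac{p_2}2$ if $1\le p_1<2<p_2<\infty$ and $\mu<\frac d{p_2}$;
\item[{\rm(v)}] $\varkappa=\frac\mu d+\frac1{p_1}-\frac1{p_2}$ if $2\le p_1<p_2<\infty$ and $\mu>\frac d{p_2}\theta$;
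\item[{\rm(vi)}] $\varkappa=\frac\mu d\cdot\frac{p_2}2$ if $2\le p_1<p_2<\infty$ and $\mu<\frac d{p_2}\theta$.
\end{enumerate}
In the last two cases $\theta=\frac{1/p_1-1/p_2}{1/2-1/p_2}$.
\end{theorem}

\begin{re}
These are Theorems 2.7 and 2.5 of \cite{ZF}. The assumptions (a) and (c) listed there follow from the conditions of each case, and (b) is $\delta\ne\alpha$. The endpoints excluded by (c) are treated in Remark \ref{end}.
\end{re}

\section{Sequence spaces and widths}

\subsection{Discretization of function spaces}\label{disc}

Let $\psi_0$ be the scaling function and $\psi_1,\dots,\psi_{2^d-1}$ the wavelets of a tensor product Daubechies system of class $C^M$ on $\mathbb{R}^d$. Put $\psi_{j,e,k}(x)=2^{jd/2}\psi_e(2^jx-k)$. Here $j\ge0$, $k\in\mathbb{Z}^d$ and $1\le e<2^d$, and for $j=0$ we also admit $e=0$. Let $\ell_q(2^{js}\ell_p(\alpha))$ be the space of sequences on this index set with finite norm
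\[
\Big(\sum_{j\ge0}2^{jsq}\Big(\sum_{e,k}|w_\alpha(2^{-j}k)\,x_{j,e,k}|^p\Big)^{q/p}\Big)^{1/q},
\]
with suprema for infinite exponents. For $s=\alpha=0$ we write $\ell_q(\ell_p)$. The following is due to Haroske and Triebel \cite{HT05}; see also \cite[Chapter 6]{Tr06}.

\begin{prop}\label{wav}
Let $s\in\mathbb{R}$, $1\le p,q\le\infty$ and $\alpha\ge0$. If $M$ is large enough in terms of $s,p,d$, then $f\mapsto(\langle f,\psi_{j,e,k}\rangle)$ is an isomorphism of $B^s_{p,q}(\mathbb{R}^d,w_\alpha)$ onto $\ell_q(2^{j(s+d/2-d/p)}\ell_p(\alpha))$.
\end{prop}

Use the same wavelets for both spaces, and multiply the coefficients of level $j$ by $2^{j(s_2+d/2-d/p_2)}$. For Besov spaces this identifies \eqref{aa}, up to isomorphisms, with
\begin{equation}\label{BB}
\id:\ B_1=\ell_{q_1}(2^{j\delta}\ell_{p_1}(\alpha))\longrightarrow B_2=\ell_{q_2}(\ell_{p_2}).
\end{equation}
The embeddings $B^s_{p,1}\hookrightarrow A^s_{p,q}\hookrightarrow B^s_{p,\infty}$ of \cite[2.3.2]{Tr83} carry over to the weighted spaces by definition. Since $\varkappa$ does not depend on $q_1,q_2$, property (PS3) shows that it is enough to prove both theorems for \eqref{BB}, with arbitrary $q_1,q_2$.

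\subsection{Widths of embeddings of sequence spaces}\label{seq}

The estimate in the first lemma goes back to Kashin \cite{Ka77} and Gluskin \cite{Gl83}. It is a case of the low $M^*$-estimate of Milman and of Pajor and Tomczak-Jaegermann \cite{PT86}. We use the symmetrization proof of Plan and Vershynin, see \cite[Section 5]{Ve15}, and include the standard argument for the required case of the contraction principle \cite[Chapter 4]{LT91}.

\begin{lemma}\label{up}
Let $1<p<2$ and $n,N\in\mathbb{N}$. There is a subspace $E\subset\mathbb{C}^N$ with ${\rm codim}\,E<n$ such that
\[
\|x\|_2\lesssim N^{1/p'}n^{-1/2}\|x\|_p\qquad(x\in E).
\]
\end{lemma}

\noindent{\bf Proof.} For $n=1$ take $E=\mathbb{C}^N$. Otherwise put $m=n-1$, and let $K$ be the unit ball of the real space $\ell_p^N$. For $1\le i\le m$ take standard Gaussian vectors $g_i,g_i'$ in $\mathbb{R}^N$ and uniform random signs $\varepsilon_i$, all independent. Put
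\[
Z=\sup_{x\in K}\Big(m\sqrt{2/\pi}\,\|x\|_2-\sum_i|\langle g_i,x\rangle|\Big).
\]
The first term in the bracket equals $\E\sum_i|\langle g_i',x\rangle|$, and exchanging $g_i$ with $g_i'$ preserves the joint distribution. Hence
\[
\E Z\le\E\sup_{x\in K}\sum_i\varepsilon_i\big(|\langle g_i',x\rangle|-|\langle g_i,x\rangle|\big)
\le2\,\E\sup_{x\in K}\sum_i\varepsilon_i|\langle g_i,x\rangle|.
\]
For bounded real functions $f,h$ on $K$ we have
\begin{align*}
\sup(h+|f|)+\sup(h-|f|)&\le\sup_{x,y\in K}\big(h(x)+h(y)+|f(x)-f(y)|\big)\\
&=\sup(h+f)+\sup(h-f).
\end{align*}
So, averaging over one sign at a time, we may remove the absolute values. Since $\sum_i\varepsilon_ig_i$ is distributed as $\sqrt m\,g_1$, this gives
\[
\E Z\le2\,\E\Big\|\sum_i\varepsilon_ig_i\Big\|_{p'}
\le2\sqrt m\,\big(\E\|g_1\|_{p'}^{p'}\big)^{1/p'}\lesssim\sqrt m\,N^{1/p'}.
\]
Fix $g_1,\dots,g_m$ with $Z\le\E Z$. Every $x\in K$ that solves the $m$ equations $\langle g_i,x\rangle=0$ satisfies $\|x\|_2\lesssim N^{1/p'}m^{-1/2}$. Let $E$ be the space of complex solutions, and apply this bound to real and imaginary parts. \qed

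\medskip
The lower bounds are known as well \cite{Gl83,Pie78}. We obtain the first by the extreme point argument behind the formula of Pietsch and Stesin, and the second by the trace argument classically used for the octahedron; cf.\ \cite[Chapter VI]{Pin85}.

\begin{lemma}\label{low}
Let $1\le p_1,p_2\le\infty$ and $N\ge2n$. Then
\begin{align}
c_n(\id,\ell_{p_1}^N,\ell_{p_2}^N)&\ge\tfrac12N^{1/p_2-1/p_1},\label{flat}\\
c_n(\id,\ell_{p_1}^N,\ell_{p_2}^N)&\ge\tfrac12\Big(1+N^{(1/p_1-1/2)_+}\sqrt{n/N}\Big)^{-1}.\label{spike}
\end{align}
\end{lemma}

\noindent{\bf Proof.} Let $E\subset\mathbb{C}^N$ have codimension less than $n$, so that $\dim E>N/2$.

Choose $x$ of largest Euclidean norm in $\{x\in E:\|x\|_\infty\le1\}$. At least $\dim E$ of its coordinates have modulus one. Otherwise some small nonzero $y\in E$ would vanish on all such coordinates; then $x\pm y$ would both lie in the set, and one of them would be longer than $x$. Thus $\|x\|_{p_2}\ge(N/2)^{1/p_2}$ and $\|x\|_{p_1}\le N^{1/p_1}$, which gives \eqref{flat}.

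Let $Q$ be the orthogonal projection onto $E^\perp$. For the unit vector basis we have $\sum_i\|Qe_i\|_2^2={\rm rank}\,Q<n$, so $\|Qe_i\|_2^2\le n/N$ for some $i$. The vector $x=e_i-Qe_i$ lies in $E$, and
\[
\|x\|_{p_2}\ge x_i=1-\|Qe_i\|_2^2\ge\tfrac12,\qquad
\|x\|_{p_1}\le1+N^{(1/p_1-1/2)_+}\sqrt{n/N}.
\]
This gives \eqref{spike}. \qed

\medskip
We turn to the summation. With $\sigma_n=c_n$ or $\sigma_n=d_n$, put
\[
a=\frac\mu d,\qquad \Phi(N,n)=N^{-a}\,\sigma_n(\id,\ell_{p_1}^N,\ell_{p_2}^N).
\]

\begin{prop}\label{sum}
Assume \eqref{hyp}, and suppose that for some $\varkappa,\lambda,\eta>0$
\begin{equation}\label{peak}
\Phi(N,n)\lesssim n^{-\varkappa}\min\Big(\frac N{n^\lambda},\frac{n^\lambda}N\Big)^{\eta}
\qquad(N,n\in\mathbb{N}).
\end{equation}
Then the operator \eqref{BB} is bounded, and
\[
\sup_N\Phi(N,n)\lesssim\sigma_n(\id,B_1,B_2)\lesssim n^{-\varkappa}.
\]
\end{prop}

\noindent{\bf Proof.} {\tt Step 1}.\quad The blocks. Divide the indices $(j,e,k)$ of level $j$ into blocks numbered by $i\ge0$, where $|k|\le2^j$ for $i=0$ and $2^{j+i-1}<|k|\le2^{j+i}$ for $i\ge1$. Relabel the blocks by pairs $(m,l)$ with $0\le l\le m$: put $m=j+i$, and put $l=j$ if $\delta>\alpha$ and $l=i$ if $\delta<\alpha$. The block $(m,l)$ has $N_{m,l}\sim2^{dm}$ elements, and on it
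\[
2^{j\delta}w_\alpha(2^{-j}k)\sim2^{j\delta+i\alpha}=2^{\mu m+\gamma l},\qquad\gamma=|\delta-\alpha|>0.
\]
A block lies within one level. So for $x$ supported on it, $\|x\|_{B_1}\sim2^{\mu m+\gamma l}\|x\|_{p_1}$ and $\|x\|_{B_2}=\|x\|_{p_2}$, whatever $q_1$ and $q_2$ are. Coordinate projections are contractions in both spaces. By (PS3), the projection $P_{m,l}:B_1\to B_2$ onto the block therefore satisfies
\begin{equation}\label{block}
\sigma_\nu(P_{m,l})\lesssim2^{-\gamma l}\,\Phi(N_{m,l},\nu)\qquad(\nu\in\mathbb{N}).
\end{equation}

\noindent{\tt Step 2}.\quad The estimate from above. Fix $n$ and put
\[
u_{m,l}=2^{-\gamma l-\eta|dm-\lambda\log_2n|}\in(0,1],\qquad\beta=\varkappa+\lambda\eta.
\]
For every $\varepsilon>0$, summing geometric series shows that $\sum_{m,l}u_{m,l}^\varepsilon$ is bounded independently of $n$. If $n$ is replaced by $\nu\le n$, the right side of \eqref{peak} grows by a factor of at most $(n/\nu)^\beta$. Hence \eqref{block} gives
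\[
\sigma_\nu(P_{m,l})\lesssim n^{-\varkappa}(n/\nu)^\beta u_{m,l}\qquad(1\le\nu\le n).
\]
Choose
\begin{equation}\label{choice}
n_{m,l}=\big\lceil n\,u_{m,l}^{1/(2\beta)}\big\rceil\in\{1,\dots,n\}.
\end{equation}
Then, with an integer $L$ independent of $n$,
\[
\sum_{m,l}(n_{m,l}-1)\le n\sum_{m,l}u_{m,l}^{1/(2\beta)}<Ln,\qquad
\sum_{m,l}\sigma_{n_{m,l}}(P_{m,l})\lesssim n^{-\varkappa}\sum_{m,l}u_{m,l}^{1/2}\lesssim n^{-\varkappa}.
\]
For all but finitely many blocks $n_{m,l}=1$, and then $\sigma_{n_{m,l}}(P_{m,l})=\|P_{m,l}\|$. Thus $\sum P_{m,l}$ converges in operator norm, and its sum is $\id$, as one sees coordinatewise. Applying (PS2) to the finitely many exceptional blocks and the sum of the others, we get $\sigma_{Ln}(\id)\lesssim n^{-\varkappa}$. The upper estimate follows by (PS1).

\smallskip
\noindent{\tt Step 3}.\quad The estimate from below. Given $N$, take the least $m$ with $N_{m,0}\ge N$. Then $2^{dm}\lesssim N$. Using $N$ coordinates of the block $(m,0)$, factor the finite-dimensional identity as
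\[
\ell_{p_1}^N\longrightarrow B_1\stackrel{\id}{\longrightarrow}B_2\longrightarrow\ell_{p_2}^N.
\]
The first map has norm $\lesssim2^{\mu m}\lesssim N^a$, and the last has norm one. By (PS3), $\Phi(N,n)\lesssim\sigma_n(\id,B_1,B_2)$. \qed

\section{Proofs of the main results}

By Subsection \ref{disc} and Proposition \ref{sum}, two facts remain to be checked for the stated $\varkappa$: inequality \eqref{peak}, and
\begin{equation}\label{attain}
\sup_N\Phi(N,n)\gtrsim n^{-\varkappa}.
\end{equation}
Both involve only the parameters $a$, $p_1$ and $p_2$.

\subsection{Proof of Theorem \ref{gn}}\label{pg}

{\tt Step 1}.\quad Proof of \eqref{peak}. By (PS4) we may assume $N\ge n$.

In cases (i) and (ii), $\varkappa=a-(1/p_2-1/p_1)_+>0$. The identity $\ell_{p_1}^N\to\ell_{p_2}^N$ has norm $N^{(1/p_2-1/p_1)_+}$, so
\[
\Phi(N,n)\le N^{-\varkappa}=n^{-\varkappa}(n/N)^\varkappa.
\]
This is \eqref{peak} with $\lambda=1$ and $\eta=\varkappa$.

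In the other cases $1<p_1<t:=\min(p_2,2)$. Put
\[
\vartheta=\frac{1/p_1-1/t}{1/p_1-1/2}\in(0,1],\qquad b=\frac\vartheta{p_1'}.
\]
Thus $\vartheta=1$ in (iii) and (iv), and $\vartheta=\theta_1$ in (v) and (vi). H\"older's inequality gives $\|x\|_{p_2}\le\|x\|_t\le\|x\|_{p_1}^{1-\vartheta}\|x\|_2^\vartheta$. Together with Lemma \ref{up} and $\|x\|_{p_2}\le\|x\|_{p_1}$, it yields
\begin{equation}\label{fin}
\Phi(N,n)\lesssim N^{-a}\min\big(1,\,N^bn^{-\vartheta/2}\big).
\end{equation}
In (iii) and (v) we have $a>b$ and $\varkappa=a+1/p_1-1/t=a-b+\vartheta/2$. So \eqref{fin} gives $\Phi(N,n)\lesssim n^{-\varkappa}(n/N)^{a-b}$, which is \eqref{peak} with $\lambda=1$ and $\eta=a-b$.

In (iv) and (vi) we have $a<b$ and $\varkappa=\lambda a$, where $\lambda=p_1'/2$. With $z=N/n^\lambda$, inequality \eqref{fin} reads $\Phi(N,n)\lesssim n^{-\varkappa}\min(z^{-a},z^{b-a})$. This gives \eqref{peak} with $\eta=\min(a,b-a)$.

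\smallskip
\noindent{\tt Step 2}.\quad Proof of \eqref{attain}. By \eqref{flat},
\[
\Phi(2n,n)\gtrsim n^{-a-1/p_1+1/p_2},
\]
which settles (ii), (v), and (i) with $p_1=p_2$. By \eqref{spike},
\[
\Phi(2n,n)\gtrsim n^{-a-(1/p_1-1/2)_+},
\]
which settles (iii), and (i) with $p_1\ge2$. In (iv) and (vi) take $N=\lceil2n^{p_1'/2}\rceil\ge2n$. Then $N^{1/p_1-1/2}\sqrt{n/N}=n^{1/2}N^{-1/p_1'}\le1$, so \eqref{spike} gives $\Phi(N,n)\ge\frac14N^{-a}\gtrsim n^{-ap_1'/2}$. \qed

\subsection{Proof of Theorem \ref{kn}}

For a subspace $V\subset\mathbb{C}^N$, the Hahn--Banach theorem gives
\[
\sup_{\|x\|_{p_1}\le1}\ \inf_{v\in V}\|x-v\|_{p_2}
=\sup_{\|x\|_{p_1}\le1}\ \sup_{y\in V^\perp,\,\|y\|_{p_2'}\le1}|\langle x,y\rangle|
=\sup_{y\in V^\perp,\,\|y\|_{p_2'}\le1}\|y\|_{p_1'}.
\]
Hence $d_n(\id,\ell_{p_1}^N,\ell_{p_2}^N)=c_n(\id,\ell_{p_2'}^N,\ell_{p_1'}^N)$. The substitution $(p_1,p_2)\mapsto(p_2',p_1')$, with $a$ fixed, preserves $1/p_1-1/p_2$ and turns $\theta_1$ into $\theta$. It turns each case of Theorem \ref{gn}, with its exponent, into the case of Theorem \ref{kn} with the same number; note that (ii) just says $0<1/p_2-1/p_1<a$. So \eqref{peak} and \eqref{attain} for the Kolmogorov numbers were proved in Subsection \ref{pg}. \qed

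\begin{re}\label{end}
The proof also gives the endpoints that were left out in \cite{ZF} and settled in \cite{ZFH}. Let $p_1=1<p_2$, and apply Lemma \ref{up} with some $p\in(1,2)$. Inserting $\|x\|_p\le\|x\|_1^{1-2/p'}\|x\|_2^{2/p'}$ and solving for $\|x\|_2$, we get
\[
\|x\|_2\lesssim n^{-1/2}(N/n)^{1/(p'-2)}\|x\|_1\qquad(x\in E).
\]
With $t$ and $\vartheta$ as above, H\"older's inequality gives $\Phi(N,n)\lesssim n^{-\varkappa}(n/N)^{a-b}$, where now $\varkappa=a+1-1/t$ and $b=\vartheta/(p'-2)$. For $p$ close to $1$ we have $b<a$, so \eqref{peak} holds with $\lambda=1$. The proof of \eqref{attain} is unchanged. Thus cases (iii) and (v) extend to $p_1=1$ in Theorem \ref{gn}, and by duality to $p_2=\infty$ in Theorem \ref{kn}.
\end{re}

\end{document}
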